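# Typical Regret of Linear Bandits on Polyhedral Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic linear bandits whose arms form a bounded polyhedron with $M$ inequalities in $N$ dimensions. For every fixed parameter the regret can eventually be made logarithmic in the horizon $T$. We determine how much a typical parameter benefits from this. We construct well-rounded polyhedra with only $2N$ inequalities on which every policy has regret $\Omega(N\sqrt T/\log T)$ for 99% of the parameters, at horizons as large as $2^{N/8}$. We then give an algorithm that attains this rate on all such polyhedra once $T$ exceeds a polynomial in $N$. For general $M\ge 2N$ the exact order is $N\sqrt T\min\{1,\log(M/N)/\log T\}$. The reason is that, with $K$ extremal points, a typical optimal arm is robust to polynomially small perturbations in all but $O(1+\log K/\log T)$ directions, and this count cannot be improved. We also show that, with $2N+2$ inequalities, the asymptotic regret of most nonnegative parameters can be $\Omega(3^N\log T)$.

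## 1 Introduction

In a stochastic linear bandit, a learner repeatedly picks an arm $x$ from a known subset of $\mathbb R^N$ and observes a noisy value of $\theta^\top x$. The parameter $\theta$ is unknown, and the learner is judged by its regret over $T$ rounds. The shape of the arm set matters. On the sphere, the regret is of order $N\sqrt T$ even on average over $\theta$ [2]. On a polyhedron, the regret of each fixed $\theta$ can be made logarithmic in $T$.

Hanawal, Leshem and Saligrama [1] sought logarithmic guarantees that scale with the dimension of the polyhedron, and not with its possibly exponential number of extremal points. They use the fact that the optimal arm does not change when $\theta$ is perturbed slightly. Their bounds are $O(N\log^{1+\epsilon}T)$ for the policy SEE and $O(N\log T)$ for the policy PolyLin, with constants that depend on the gap between the two best extremal points.

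Such constants must blow up near ties. One may hope that this affects only exceptional parameters, at least when the polyhedron has few inequalities and is not flat. This is the case on the hypercube, where a random $\theta$ has gap of order $1/N$. Can regret polynomial in $N$, $M$ and $\log T$ always be achieved for most $\theta$?

We show that it cannot, and we find the best rate that can. With $O(N)$ inequalities, polyhedral structure guarantees a saving of exactly one factor $\log T$ over the sphere, until the horizon is exponential in $N$. When the logarithmic regime does arrive, its constant can be exponential in $N$. Table 1 summarizes the results.

| | Worst $\theta$ | Typical $\theta$, $\mathrm{poly}(N)\le T\le 2^{N/8}$ | Typical $\theta\ge0$, $T\to\infty$ |
|---|---|---|---|
| Lower bounds | $N\sqrt T$ | $\boldsymbol{N\sqrt T/\log T}$ | $\boldsymbol{3^N\log T}$ |
| Upper bounds | $N\sqrt T$ | $\boldsymbol{N\sqrt T/\log T}$ | $\boldsymbol{2^{O(N)}\log T}$ |

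*Table 1: Regret on the hardest well-rounded polyhedra with $2N+2$ inequalities. Bold entries are proved here.*

**Related Work:** The minimax regret of linear bandits is of order $N\sqrt T$ [3, 4, 5]. The lower bound holds on the hypercube [4, Theorem 24.1], but it uses parameters with entries $\pm T^{-1/2}$, which are far from typical. The classical lower bounds for spread-out priors use curved sets, namely the sphere [2] and a product of circles [3]. Replacing the circles by sufficiently fine polygons takes a number of inequalities polynomial in $T$.

For $K$ arms and bounded rewards, the general Bayesian upper bound is of order $\sqrt{NT\log K}$ [6]. For the uniform prior on a well-rounded polyhedron we obtain $(1+\log K/\log T)\sqrt T$. The optimal asymptotic constant of a fixed instance is characterized in [7], and finite-time gap-dependent bounds appear in [3, 8]. The logarithmic Bayesian bound of [9] is stated in terms of the expected inverse of a clipped gap. These results do not say how large the instance-dependent quantities are for a typical parameter.

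Our construction descends from polytopes with exponentially large planar projections [10, 11] and from the folding constructions of [12, 13]. In particular, it is modeled on the deformed products of polygons of Amenta and Ziegler [11]. A well-rounded polytope with a large projection on one fixed plane is used in [14]. Black [15] notes that a linear map can make any given projection typical, but such a map may flatten the polytope. The new geometric step here is that our polytope behaves like a parabola for an entire orthant of objectives, so it need not be flattened.

Our algorithm builds on phased elimination with optimal design and its analysis under misspecification [16]. The confidence schedule follows [17]; see [5] for its use in linear bandits. Misspecification proportional to the gap was studied in [18]. The new step is a reduction to dimension $O(1+\log K/\log T)$.

Section 2 sets up the problem and Section 3 states the results. Section 4 describes the building block of the hard polyhedra. Section 5 proves the finite-time bounds and Section 6 proves the asymptotic ones. The lemmas are proved in the appendix.

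## 2 Problem formulation

Let $N\ge2$, and let $\mathcal C\subset\mathbb R^N$ be a bounded polyhedron defined by at most $M$ linear inequalities. Its set $\mathcal E$ of extremal points has size $K\le\binom MN$. In round $t$ the learner plays $x_t\in\mathcal C$ and observes
$$r_t=\theta^\top x_t+\nu_t,\qquad \theta\in\Theta=[-1,1]^N .$$
The noise is independent and standard Gaussian. Theorem 2 needs only that it is conditionally 1-sub-Gaussian.

A policy $\phi$ may be randomized and may depend on $\mathcal C$ and on the horizon. Its regret is
$$R_T(\phi,\theta)=\mathbb E_\theta\sum_{t=1}^T\Delta_\theta(x_t),\qquad \Delta_\theta(x)=\max_{y\in\mathcal C}\theta^\top(y-x).$$
A policy is *uniformly good* if $R_T(\phi,\theta)=o(T^\alpha)$ for all $\theta\in\Theta$ and $\alpha>0$. We write $\mu$ for the uniform distribution on $\Theta$ and $\|\cdot\|$ for the Euclidean norm.

The analysis in [1] involves two geometric quantities: the largest $\ell_1$ norm of an arm, and the room for exploration along the coordinate axes. We control both. For $B\ge N$, call $\mathcal C$ *$B$-rounded* if
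$$\max_{x\in\mathcal C}\|x\|_1\le B\qquad\text{and}\qquad \bar x+[-1/B,1/B]^N\subset\mathcal C\ \text{ for some }\bar x .$$
Call it *well rounded* if it is $N^3$-rounded. On a $B$-rounded polyhedron each round costs at most $2B$. Finally, define
$$d(N,M,T)=N\min\Big\{1,\ \frac{\log(M/N)}{\log T}\Big\}.$$

## 3 Main results

### 3.1 Lower Bound

**Theorem 1.** *For every $\eta\in(0,1)$ there are $c,C>0$ with the following property. Let $N\ge C$, $M\ge2N$ and $C\le T\le(M/N)^{N/8}$. There is an explicit well-rounded polyhedron in $\mathbb R^N$ with at most $M$ inequalities such that, for every horizon $T'\in[C,T]$ and every policy $\phi$,*
$$\mu\Big\{\theta:\ R_{T'}(\phi,\theta)\ge c\,d(N,M,T)\sqrt{T'}\Big\}\ge1-\eta .$$

The polyhedron is a linear image of a product of about $d$ blocks and a simplex. Each block imitates a parabola below the resolution $T^{-1/4}$, and forces regret of order $\sqrt T$.

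Take $M=2N$ and $T=\lfloor2^{N/8}\rfloor$. Then any guarantee of the form $\mathrm{poly}(N)\log^{1+\epsilon}T+\Gamma(\theta)$, for any policy, has $\Gamma(\theta)=\Omega(2^{N/16})$ for 99% of the parameters. This is consistent with gap-dependent bounds. It shows that their constants can be exponential for typical parameters, and that no change of algorithm repairs this.

### 3.2 Algorithm

We weaken the robustness property used in [1] by allowing a few exceptional directions. Call $\theta$ *$(n,\rho)$-robust* if there are $v\in\mathcal E$ and a subspace $F$ of codimension at most $n$ such that $v$ is optimal for $\theta+u$ whenever $u\in F$ and $\|u\|\le\rho$.

For such $u$ we have $u^\top(x-v)\le\Delta_\theta(x)$. Maximizing over $u$ gives
$$\operatorname{dist}(x,\ v+F^\perp)\le\Delta_\theta(x)/\rho\qquad\text{for all }x\in\mathcal C. \tag{1}$$
Thus the nearly optimal arms lie close to an affine subspace of dimension at most $n$. A rough estimate of $\theta$ suffices in the other directions.

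We use the Kiefer–Wolfowitz theorem [4, Theorem 21.1]. If finitely many vectors $f(x)$ span $\mathbb R^k$, there is a distribution $\psi$ on at most $k(k+1)/2$ of them such that
$$f(x)^\top\Big(\sum_y\psi(y)f(y)f(y)^\top\Big)^{-1}f(x)\le k\quad\text{for all }x.$$
We call $\psi$ an optimal design. Write $\log_+u=\max\{0,\log u\}$.

**Algorithm EPE (Estimate-Project-Eliminate)**

1. **Input:** a $B$-rounded $\mathcal C$ and the horizon $T$. Set $\rho=T^{-1/5}$ and $m=\lceil T^{9/20}\rceil$.
2. **Exploration:** for each $i\le N$, play $\bar x+e_i/B$ and $\bar x-e_i/B$, each $m$ times. Let $\tilde\theta_i$ be $B/2$ times the difference of the two average rewards.
3. **Elimination:** set $\mathcal A_0=\mathcal E$. For $\ell=0,1,\dots$, with $\epsilon_\ell=2B\cdot2^{-\ell}$, repeat the following until round $T$.
   - Find an affine subspace of least dimension that is within distance $\epsilon_\ell/\rho$ of every arm in $\mathcal A_\ell$. Let $k_\ell-1$ be its dimension.
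   - Let $f(x)\in\mathbb R^{k_\ell}$ consist of a 1 followed by affine coordinates of the orthogonal projection of $x$ on this subspace. By minimality, the vectors $f(x)$ with $x\in\mathcal A_\ell$ span $\mathbb R^{k_\ell}$. Let $\psi$ be an optimal design for them.
   - Play each $x\in\mathcal A_\ell$ exactly $\lceil m_\ell\psi(x)\rceil$ times, where
   $$m_\ell=k_\ell^2+2^{12}k_\ell\big(k_\ell+\log_+(T\epsilon_\ell^2)\big)/\epsilon_\ell^2 .$$
   - Compute the least squares coefficient $\hat\beta$ of $r_t-\tilde\theta^\top x_t$ on $f(x_t)$ over this phase. Put $\hat r(x)=\tilde\theta^\top x+\hat\beta^\top f(x)$.
   - Set $\mathcal A_{\ell+1}=\{x\in\mathcal A_\ell:\ \hat r(x)\ge\max_{\mathcal A_\ell}\hat r-\epsilon_\ell/4\}$.

**Theorem 2.** *There are absolute constants $C_0,C_1$ such that the following holds on every $B$-rounded polyhedron with $K$ extremal points, for $T\ge B^{C_0}$. For every $\theta\in\Theta$, $R_T(\mathrm{EPE},\theta)\le C_1N\sqrt T$. Outside a set of $\mu$-measure at most $2T^{-1/20}$,*
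$$R_T(\mathrm{EPE},\theta)\le C_1\Big(1+\frac{\log K}{\log T}\Big)\sqrt T .$$
*The last bound also holds for the average of the regret under $\mu$.*

For $M\ge2N$ we have $\log K\le N\log(eM/N)\le3N\log(M/N)$. Also $d\ge1$ in the range of Theorem 1. The two theorems therefore match.

**Corollary 1.** *Let $N$ exceed an absolute constant, let $M\ge2N$, and let $N^{3C_0}\le T\le(M/N)^{N/8}$. Then*
$$\sup_{\mathcal C}\ \inf_\phi\int R_T(\phi,\theta)\,d\mu(\theta)\ \asymp\ N\sqrt T\,\min\Big\{1,\frac{\log(M/N)}{\log T}\Big\}$$
*up to absolute constants. The supremum is over well-rounded polyhedra with at most $M$ inequalities.*

Some polynomial relation between $T$ and $B$ is necessary in Theorem 2. On the cube $[-T^{-1/2},T^{-1/2}]^N$, changing the sign of one coordinate of $\theta$ changes the law of the observations by KL divergence at most 2. The usual coordinatewise testing argument [4, Theorem 24.1] then gives average regret $\Omega(N\sqrt T)$.

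### 3.3 Asymptotic Regret

For the asymptotic result we take $\theta\in[0,1]^N$, the range of the $\Omega(N\log T)$ lower bound in [1].

**Theorem 3.** *For every $\eta\in(0,1)$ there are $c,C>0$ such that the following hold.*

*a. Let $N$ be even, let $b\ge3$ be odd, and let $b^N\ge C$. There is a well-rounded polyhedron with $N(b+1)/2+2$ inequalities on which, for all but an $\eta$ fraction of $\theta\in[0,1]^N$, every uniformly good policy satisfies*
$$\liminf_{T\to\infty}R_T(\phi,\theta)/\log T\ge c\,b^N .$$

*b. On every well-rounded polyhedron with $K$ extremal points, some uniformly good policy satisfies*
$$\limsup_{T\to\infty}R_T(\phi,\theta)/\log T\le CN^{16}K^2$$
*for all but an $\eta$ fraction of $\theta\in[0,1]^N$.*

Taking $b=3$ gives the last column of Table 1. For fixed even $N$, McMullen's upper bound theorem [19] gives $K=O(M^{N/2})$. Hence the largest possible typical constant has order exactly $M^N$, the square of the largest possible number of extremal points.

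## 4 A Folded Parabola

Fix an odd integer $b\ge3$ and an integer $L\ge1$, and put $h_j=b^{-j}$. The variables are
$$z=(p_0,q_0,\dots,p_{L-1},q_{L-1})\in\mathbb R^{2L},$$
with the convention $p_L=q_L=0$. For $0\le j<L$ and $0\le k\le b$, define
$$S_{j,k}(z)=\Big(1-\frac kb\Big)p_j+\frac kb\,q_j-\frac kb\Big(1-\frac kb\Big)h_j^2-\begin{cases}p_{j+1},&k\text{ even},\\ q_{j+1},&k\text{ odd}.\end{cases}$$
Our block is the polyhedron
$$Q=\{z:\ S_{j,k}(z)\ge0\text{ for all }j,k,\quad p_0\le1,\quad q_0\le1\},$$
which has $L(b+1)+2$ inequalities. Write $\pi z=(p_0,q_0)$. On $Q$ it is convenient to minimize costs rather than maximize rewards.

**Lemma 1.**

*a. The set $Q$ lies in $[0,1]^{2L}$ and contains an axis-parallel cube of half-side $1/(6L)$. On $Q$ we have $p_0+q_0\ge1/3$.*

*b. There is a curve $Z:[0,1]\to Q$ with $\pi Z(s)=(s^2,(1-s)^2)$ and the following property. Let $w=(\alpha_0,\beta_0,\dots,\alpha_{L-1},\beta_{L-1})$ be any nonzero, nonnegative cost vector, and let $W=\|w\|_1$. Then there is $s^*\in[\beta_0/W,\,1-\alpha_0/W]$ such that*
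$$w^\top Z(s)\le\min_{z\in Q}w^\top z+W(s-s^*)^2+Wh_L^2/4\qquad\text{for all }s\in[0,1].$$

We now let only the first two costs vary. Fix $\gamma\in(0,1/4]$ and $\kappa\in(0,1/2]$, and put $\omega=\gamma/400$. Fix nonnegative costs $\alpha_j,\beta_j$ for $j\ge1$, with total sum at most 4. For $a\in\mathbb R^2$, let $w(a)$ be the cost vector with $(\alpha_0,\beta_0)=a$. Define
$$D_a(z)=w(a)^\top z-\min_{y\in Q}w(a)^\top y,\qquad J(g_1,g_2)=(g_2,-g_1).$$

The next lemma shows that a perturbation of order $h_L$ already changes the optimal point.

**Lemma 2.** *Let $a,\tilde a\in[\gamma,2]^2$ and $g\in\pi Q$. Suppose that $\tilde a=a+\delta Jg+\xi$, where $2h_L/\omega\le\delta\le1$ and $\|\xi\|\le\omega\delta$. Then*
$$D_a(z)+D_{\tilde a}(z)\ge\omega^2\delta^2\qquad\text{for all }z\in Q.$$

Call $a$ *regular* if $D_a$ has a minimizer $z^*\in Q$ such that, with $g(a)=\pi z^*$,
$$D_a(z)\ge\kappa\|\pi z-g(a)\|^2\qquad\text{for all }z\in Q. \tag{2}$$
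At a regular point, informative arms are costly. Most points are regular.

**Lemma 3.** *The set of regular points is closed. On it, $g$ is well defined and $1/(2\kappa)$-Lipschitz. The points of $[\gamma,2]^2$ that are not regular have area at most $8\kappa$.*

## 5 Regret Analysis

### 5.1 Regret in one block

Consider any bandit problem in which the arm played in round $t$ determines a point $z_t\in Q$. Suppose that its mean reward is $-a^\top\pi z_t$ plus a function of the arm that does not depend on $a$. For a fixed policy, put
$$\mathcal R_T(a)=\mathbb E_a\sum_{t\le T}D_a(z_t).$$

Let $a$ be regular, and let $a,\tilde a$ satisfy the hypotheses of Lemma 2 with $g=g(a)$. Since $(Jg)^\top g=0$,
$$(\tilde a-a)^\top\pi z=\delta(Jg)^\top(\pi z-g)+\xi^\top\pi z .$$
Both $g$ and $\pi z$ lie in $[0,1]^2$. By (2), half the square of this quantity is at most $2\delta^2D_a(z)/\kappa+2\|\xi\|^2$. By the chain rule, the laws of the two histories satisfy
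$$\mathrm{KL}(\mathbb P_a\|\mathbb P_{\tilde a})\le2\delta^2\mathcal R_T(a)/\kappa+2T\|\xi\|^2 .$$

Let $E$ be the event $\sum_tD_a(z_t)\ge T\omega^2\delta^2/2$. On its complement, Lemma 2 gives $\sum_tD_{\tilde a}(z_t)\ge T\omega^2\delta^2/2$. The Bretagnolle–Huber inequality $\mathbb P_a(E)+\mathbb P_{\tilde a}(E^c)\ge\frac12e^{-\mathrm{KL}}$ [4, Theorem 14.2] yields
$$\mathcal R_T(a)+\mathcal R_T(\tilde a)\ge\frac{T\omega^2\delta^2}4\exp\Big(-\frac{2\delta^2}\kappa\mathcal R_T(a)-2T\|\xi\|^2\Big). \tag{3}$$

A packing argument turns this bound on pairs into a bound for most parameters.

**Lemma 4.** *There are $c_2,C_2>0$, depending only on $\gamma$ and $\kappa$, with the following property. If $C_2\le T\le b^{4L}/C_2$, then for every policy the set*
$$\{a\in[\gamma,2]^2:\ \mathcal R_T(a)<c_2\sqrt T\}$$
*has area at most $9\kappa$.*

### 5.2 Regret of an arbitrary policy

We prove Theorem 1. Set $\gamma=\eta/4$, $\kappa=\eta\gamma^2/9$ and $C=\max\{C_2,\,6/\gamma,\,27\}$.

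**Sizes:** Let $b$ be the largest odd integer not exceeding $2M/N-1$. Then $b\ge\max\{3,M/N\}$. Put
$$L=\Big\lceil\frac{\log T}{2\log b}\Big\rceil,\qquad n=\Big\lfloor\frac N{10L}\Big\rfloor .$$
Since $b^{4L}\ge T^2$, Lemma 4 applies at every horizon $T'\in[C,T]$. We have $L\le N/16+1\le N/10$ and $L\le\max\{1,\log T/\log b\}$. Therefore
$$n\ge N/(20L)\ge d(N,M,T)/20,\qquad 4nL\le N/2-1 .$$

**The polyhedron:** Let $\Lambda=\operatorname{diag}(1,1,1/L,\dots,1/L)$, of size $2L$. Let $Y=\{y\in\mathbb R^{N-4nL}:y\ge0,\ \mathbf 1^\top y\le1\}$. Put $\chi_i=1$ for $i\le n$ and $\chi_i=-1$ for $n<i\le2n$. Define $\mathcal C$ as the image of $Q^{2n}\times Y$ under the invertible linear map
$$(z^1,\dots,z^{2n},y)\mapsto x=\Big(\gamma\Lambda z^1,\ \dots,\ \gamma\Lambda z^{2n},\ \ y-e_1\sum_{i}\chi_i\mathbf 1^\top\Lambda z^i\Big).$$
The number of inequalities is
$$N+1+2n\big(L(b-1)+2\big)\le N+1+4nL(b-1)\le N+1+(N/2-1)(b-1)\le M .$$

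Since $\|\Lambda z\|_1\le4$ on $Q$, every arm has $\|x\|_1\le16n+1\le N^3$. Suppose that every coordinate of $x$ moves by at most $r=\gamma/(6N^2)$. Then each coordinate of each $z^i$ moves by at most $Lr/\gamma\le1/(6L)$. Each coordinate of $y$ moves by at most $Nr/\gamma\le1/(2N)$. The sets $Q$ and $Y$ contain cubes of these half-sides, and $r\ge N^{-3}$. So $\mathcal C$ is well rounded.

**The regret:** Split $\theta=(\theta^1,\dots,\theta^{2n},\theta^Y)$ in the same way as $x$, and let $\zeta$ be the first coordinate of $\theta^Y$. Then
$$\theta^\top x=(\theta^Y)^\top y-\sum_i(w^i)^\top z^i,\qquad w^i=\Lambda(\chi_i\zeta\mathbf 1-\gamma\theta^i).$$
The regret is therefore a sum of nonnegative terms, one for each factor of the product.

With $\mu$-probability $1-2\gamma$ we have $|\zeta|\ge2\gamma$. Condition on such a value of $\zeta$, and consider one of the $n$ blocks with $\chi_i\zeta>0$. All entries of $\chi_i\zeta\mathbf 1-\gamma\theta^i$ lie in $[\gamma,2]$. So the entries of $w^i$ after the first two are nonnegative and sum to at most 4.

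Condition further on all coordinates of $\theta$ except the first two of $\theta^i$. We are now in the setting of Section 5.1, with $a$ uniform on a square of area $4\gamma^2$ inside $[\gamma,2]^2$. By Lemma 4, the block contributes less than $c_2\sqrt{T'}$ with probability at most $9\kappa/(4\gamma^2)=\eta/4$.

By Markov's inequality, given $\zeta$, this happens for more than half of the $n$ blocks with probability at most $\eta/2$. Hence, with $\mu$-probability at least $1-\eta$,
$$R_{T'}(\phi,\theta)\ge\frac n2c_2\sqrt{T'}\ge\frac{c_2}{40}\,d(N,M,T)\sqrt{T'} .\qquad\blacksquare$$

### 5.3 Regret of EPE

We prove Theorem 2. The first lemma bounds the number of exceptional directions. The second controls the estimation errors.

**Lemma 5.** *Let $\theta$ be uniform on an axis-parallel cube of side at least 1. Let $n\ge0$ be an integer, $\sigma>0$ and $\lambda\in(0,1)$. Then $\theta$ is $(n,\lambda\sigma)$-robust outside an event of probability at most*
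$$K(2N^{3/2}\sigma)^{n+1}+N\lambda .$$

**Lemma 6.**

*a. For any $m\ge1$, the exploration step gives $\|\tilde\theta-\theta\|\le B\sqrt{N\log(2NT)/m}$ with probability at least $1-1/T$.*

*b. Suppose that $\|\tilde\theta-\theta\|\le\rho/(32\sqrt{N+1})$. Given the history before phase $\ell$, the probability that the phase ends with $|\hat r(x)-\theta^\top x|>\epsilon_\ell/8$ for some $x\in\mathcal A_\ell$ is at most $1/(T\epsilon_\ell^2)$.*

Since $B\ge N\ge2$, we can choose $C_0$ so that $T\ge B^{C_0}$ implies
$$B\sqrt{\frac{N\log(2NT)}m}\le\frac\rho{32\sqrt{N+1}},\qquad 4NBm+8B(N+1)^2\le\sqrt T,\qquad 2N^{3/2}\le T^{1/20}.$$
Let $\theta$ be $(n,\rho)$-robust with $n\le N$, and let $v$ be the extremal point in the definition. Put $k=n+1$. We show that the regret is $O(k\sqrt T)$.

**Exploration regret:** The exploration step costs at most $4NBm\le\sqrt T$. Failure of the bound in Lemma 6(a) contributes at most $2B$ in expectation. From now on, assume that this bound holds.

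**Elimination regret:** Say that a phase *fails* if the event in Lemma 6(b) occurs. If no phase before $\ell$ has failed, induction gives
$$v\in\mathcal A_\ell\qquad\text{and}\qquad\Delta_\theta(x)\le\epsilon_\ell\ \text{ for all }x\in\mathcal A_\ell .$$
In that case (1) implies $k_\ell\le k$.

Put $\epsilon^*=k/\sqrt T$, and call phase $\ell$ *coarse* if $\epsilon_\ell>\epsilon^*$. There are three contributions to the regret.

- *Coarse phases up to and including the first failure.* Phase $\ell$ has at most $2m_\ell$ rounds. Write $u_\ell=\epsilon_\ell/\epsilon^*$. These numbers exceed 1 and form a geometric progression with ratio $1/2$. The total cost is at most
$$8Bk^2+2^{13}\sqrt T\sum_{\ell\text{ coarse}}\frac{k+2\log k+2\log u_\ell}{u_\ell}=O(k\sqrt T).$$
- *Rounds after a first failure in a coarse phase $\ell$.* All later arms lie in $\mathcal A_\ell$, so these rounds cost at most $T\epsilon_\ell$. By Lemma 6(b), the expected contribution is at most $\sum_{\ell\text{ coarse}}1/\epsilon_\ell\le2\sqrt T$.
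- *Rounds after the coarse phases, if none of them fails.* Each round costs at most $\epsilon^*$, for a total of at most $k\sqrt T$.

Thus the regret is $O((n+1)\sqrt T)$. Every $\theta$ is $(N,\rho)$-robust, with $F=\{0\}$, which proves the first claim.

For the second claim, apply Lemma 5 with $\sigma=\lambda=T^{-1/10}$ and $n=\lceil20\log K/\log T\rceil$. The exceptional set has measure at most
$$KT^{-(n+1)/20}+T^{-1/20}\le2T^{-1/20}.$$
Outside it, $\theta$ is $(\min\{n,N\},\rho)$-robust. By the first claim, the exceptional set adds only $O(NT^{-1/20}\sqrt T)=O(\sqrt T)$ to the average regret. $\blacksquare$

## 6 Asymptotic Regret Bounds

We prove Theorem 3.

**Part a:** Let $L=N/2$ and $\mathcal C=-\Lambda Q$, with $\Lambda$ as in Section 5.2. Every arm has $\ell_1$ norm at most 4, and $\mathcal C$ contains a cube of half-side $1/(6L^2)\ge N^{-3}$. So $\mathcal C$ is well rounded.

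A parameter $\theta\in[0,1]^N$ gives the cost vector $\Lambda\theta$. After fixing $\theta_3,\dots,\theta_N$, we are in the setting of Section 5.1 with $a=(\theta_1,\theta_2)$ and $\mathcal R_T(a)=R_T(\phi,\theta)$.

Take $\gamma=\kappa=\eta/14$ and $\delta=2h_L/\omega$. If $b^N$ is large enough, then $\delta\le\gamma$. By Lemma 3, the regular points of $[2\gamma,1-\gamma]^2$ have area at least $1-6\gamma-8\kappa=1-\eta$. For such a point, $\tilde a=a+\delta Jg(a)$ lies in $[\gamma,1]^2$. Apply (3) with $\xi=0$. For a uniformly good policy,
$$\frac{2\delta^2}\kappa\mathcal R_T(a)\ge\log\frac{T\omega^2\delta^2}{4(\mathcal R_T(a)+\mathcal R_T(\tilde a))}\ge(1-o(1))\log T .$$
The lower limit of $\mathcal R_T(a)/\log T$ is therefore at least $\kappa/(2\delta^2)=\kappa\omega^2b^N/8$.

**Part b:** Apply Lemma 5 with $n=0$, $\lambda=\eta/(2N)$ and $\sigma=\eta/(4KN^{3/2})$. All but an $\eta$ fraction of the parameters are $(0,\rho_0)$-robust, where $\rho_0=\eta^2/(8KN^{5/2})$.

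Run the exploration step with $B=N^3$ and $m=\lceil4NB^2\rho_0^{-2}\log(2NT)\rceil$. If one extremal point is optimal for all parameters within distance $\rho_0/2$ of $\tilde\theta$, play it in all remaining rounds. Otherwise run UCB on $\mathcal E$, which has regret $O(\log T)$ on every fixed instance [4, Theorem 7.1].

By Lemma 6(a), $\|\tilde\theta-\theta\|\le\rho_0/2$ with probability at least $1-1/T$. On this event the policy can commit only to an optimal arm, so it is uniformly good. If $\theta$ is $(0,\rho_0)$-robust, then on this event the policy does commit. Its regret is then at most $4NBm+2B$, and the upper limit of $R_T/\log T$ is at most $2^{10}\eta^{-4}N^{16}K^2$. $\blacksquare$

## 7 Conclusion

We determined what a short polyhedral description is worth to a linear bandit learner facing a typical parameter. On the hardest well-rounded polyhedra, between polynomial and exponential horizons, it reduces the effective dimension from $N$ to $N\min\{1,\log(M/N)/\log T\}$ and leaves the factor $\sqrt T$ in place. Asymptotically, the number of extremal points reappears in the constant multiplying $\log T$.

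EPE uses the horizon and the noise level, and we do not claim that it runs in polynomial time. The exponent $C_0$ is large and has not been optimized. It remains open to attain the same rate efficiently, and to find the exact order when $M-N=o(N)$.

## Appendix

### Proof of Lemma 1

**Part a:** The constraints with $k=0$ and $k=b$ read $p_j\ge p_{j+1}$ and $q_j\ge q_{j+1}$. Hence $Q\subset[0,1]^{2L}$. Adding the two constraints with $j=0$ and $k=(b\pm1)/2$ gives
$$p_0+q_0\ge(b^2-1)/(2b^2)\ge1/3 .$$

Consider the point with $p_j=q_j=(L-j)/(2L)+h_j^2/3$ for $j<L$. It has $p_0=q_0=5/6$ and
$$S_{j,k}\ge\frac1{2L}+h_j^2\Big(\frac13-\frac14-\frac1{27}\Big)\ge\frac1{2L}.$$
Moving each coordinate by at most $1/(6L)$ changes each $S_{j,k}$ by at most $1/(3L)$ and keeps $p_0,q_0\le1$.

**Part b:** We define the curve, show by duality that it contains a nearly optimal point, and then bound the cost along it.

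*The curve.* Let $\tau(s)=\operatorname{dist}(bs,2\mathbb Z)$. This map sends each interval $[k/b,(k+1)/b]$ onto $[0,1]$. For $s\in[0,1]$, put $s_0=s$ and $s_{j+1}=\tau(s_j)$. By induction, $s_j=\operatorname{dist}(b^js,2\mathbb Z)$. Define $Z(s)$ by
$$p_j=h_j^2s_j^2=\operatorname{dist}(s,2h_j\mathbb Z)^2,\qquad q_j=h_j^2(1-s_j)^2=\operatorname{dist}(s,h_j+2h_j\mathbb Z)^2 \tag{4}$$
for $j<L$. The identity
$$(1-\lambda)u^2+\lambda(1-u)^2-\lambda(1-\lambda)=(u-\lambda)^2$$
gives
$$S_{j,k}(Z(s))=h_{j+1}^2\big[(bs_j-k)^2-\operatorname{dist}(bs_j,k+2\mathbb Z)^2\big]\quad\text{for }j<L-1,$$
$$S_{L-1,k}(Z(s))=h_L^2(bs_{L-1}-k)^2 .$$
Thus $Z(s)\in Q$. Moreover, for $j<L-1$, $S_{j,k}(Z(s))=0$ whenever $|bs_j-k|\le1$.

*A nearly optimal point.* Start with the vector $y_0=(\alpha_0,\beta_0)$. Any nonnegative $y_j\in\mathbb R^2$ is a nonnegative combination of two consecutive vectors $(1-k/b,\,k/b)$, say with $k\in\{k_j,k_j+1\}$. Let $\lambda_j^{\rm ev}$ and $\lambda_j^{\rm od}$ be the coefficients of the even and the odd index. Let $S_j^{\rm ev}$ and $S_j^{\rm od}$ be the corresponding functions $S_{j,k}$. For $j<L-1$, continue with
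$$y_{j+1}=(\lambda_j^{\rm ev}+\alpha_{j+1},\ \lambda_j^{\rm od}+\beta_{j+1}).$$
This vector is nonnegative because $w$ is. The sum $\lambda_j^{\rm ev}+\lambda_j^{\rm od}$ equals the sum of the entries of $y_j$, so $\lambda_{L-1}^{\rm ev}+\lambda_{L-1}^{\rm od}=W$.

The affine function
$$G=\sum_{j<L}\big(\lambda_j^{\rm ev}S_j^{\rm ev}+\lambda_j^{\rm od}S_j^{\rm od}\big)$$
is nonnegative on $Q$. By construction, its coefficients on $(p_j,q_j)$ are $(\alpha_j,\beta_j)$. So $G(z)-w^\top z$ is constant.

Working backwards through the maps $\tau$, choose $\bar s\in[0,1]$ with $b\bar s_{L-1}=k_{L-1}+1/2$ and $b\bar s_j\in[k_j,k_j+1]$ for all $j<L$. Then $G(Z(\bar s))=Wh_L^2/4$, and therefore
$$w^\top Z(\bar s)\le\min_Qw^\top z+Wh_L^2/4. \tag{5}$$

*The cost along the curve.* By (4), the $i$th coordinate of $Z(s)$ is the squared distance from $s$ to an arithmetic progression. Let $t_i$ be a point of that progression nearest to $\bar s$. For the coordinates $p_j$ and $q_j$, we take the two endpoints of an interval $[lh_j,(l+1)h_j]\subset[0,1]$ that contains $\bar s$. Thus every $t_i$ lies in $[0,1]$, and the points for $p_0$ and $q_0$ are 0 and 1.

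The quadratic $f(s)=\sum_iw_i(s-t_i)^2$ satisfies $f(s)\ge w^\top Z(s)$, with equality at $\bar s$. Its minimizer $s^*=\sum_iw_it_i/W$ lies in $[\beta_0/W,\,1-\alpha_0/W]$. Finally,
$$w^\top Z(s)\le f(s^*)+W(s-s^*)^2\le w^\top Z(\bar s)+W(s-s^*)^2,$$
and (5) completes the proof. $\blacksquare$

### Proof of Lemma 2

Apply Lemma 1(b) to $w=w((a+\tilde a)/2)$. Here $W\le8$, so $s^*\in[\gamma/8,\,1-\gamma/8]$. Put $u=\omega\delta/2$. Then $s^*\pm u\in[0,1]$, and we set $Z_\pm=Z(s^*\pm u)$. For every $z\in Q$,
$$\begin{aligned}D_a(z)+D_{\tilde a}(z)&\ge2w^\top z-w(a)^\top Z_+-w(\tilde a)^\top Z_-\\ &=w^\top(2z-Z_+-Z_-)+\tfrac12(\tilde a-a)^\top(\pi Z_+-\pi Z_-)\\ &\ge-16u^2-4h_L^2+2u\,(\tilde a-a)^\top(s^*,\,s^*-1).\end{aligned}$$
By Lemma 1(a), $g\ge0$ and $g_1+g_2\ge1/3$. Hence
$$(\tilde a-a)^\top(s^*,s^*-1)\ge\delta\big(g_2s^*+g_1(1-s^*)\big)-\|\xi\|\ge\frac{\gamma\delta}{24}-\omega\delta\ge8\omega\delta .$$
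Since $4h_L^2\le\omega^2\delta^2$, we obtain $D_a(z)+D_{\tilde a}(z)\ge(-4-1+8)\omega^2\delta^2$. $\blacksquare$

### Proof of Lemma 3

We use the sliding paraboloid argument behind Jensen's lemma [20, Lemma A.3].

The regular set is closed because $Q$ is compact. Let $a,\tilde a$ be regular. Evaluate (2) for each of them at the minimizer of the other, and add. This gives
$$(a-\tilde a)^\top\big(g(\tilde a)-g(a)\big)\ge2\kappa\|g(a)-g(\tilde a)\|^2 .$$
So $g$ is well defined and $1/(2\kappa)$-Lipschitz. Expanding a square shows, by the same inequality, that $\Phi(a)=a+2\kappa g(a)$ is 1-Lipschitz on the regular set.

Let $y\in[\gamma+2\kappa,2]^2$. Let $z^*$ minimize $w(y)^\top z-\kappa\|\pi z\|^2$ over $Q$, and put $a=y-2\kappa\pi z^*\in[\gamma,2]^2$. For all $z\in Q$,
$$w(a)^\top(z-z^*)\ge\kappa\|\pi z\|^2-\kappa\|\pi z^*\|^2-2\kappa(\pi z^*)^\top(\pi z-\pi z^*)=\kappa\|\pi z-\pi z^*\|^2 .$$
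Thus $a$ is regular and $\Phi(a)=y$. A 1-Lipschitz map does not increase area. So the regular points of $[\gamma,2]^2$ have area at least $(2-\gamma-2\kappa)^2\ge(2-\gamma)^2-8\kappa$. $\blacksquare$

### Proof of Lemma 4

Put
$$I=\lceil64/\kappa\rceil,\qquad\delta_0=\frac{\sqrt\kappa}{2I}\,T^{-1/4},\qquad c_2=\frac{\omega^2\kappa}{96I^2},$$
so that $c_2\sqrt T=T\omega^2\delta_0^2/24$. Choose $C_2$ so that $C_2\le T\le b^{4L}/C_2$ implies
$$2I\delta_0\le\kappa\omega\qquad\text{and}\qquad\omega\delta_0\ge2h_L .$$
Let $U$ be the set of regular $a\in[\gamma,2]^2$ with $\mathcal R_T(a)<c_2\sqrt T$. By Lemma 3, it suffices to show that $U$ has area at most $\kappa$.

For $i=1,\dots,I$, define $\Psi_i(a)=a+i\delta_0Jg(a)$ on $U$. The second term is $1/2$-Lipschitz by Lemma 3. So $\Psi_i$ is Lipschitz and has a 2-Lipschitz inverse. Its image is a measurable subset of $[-1,3]^2$ with area at least $\operatorname{area}(U)/4$.

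We claim that these images are disjoint. Suppose that $\Psi_i(a)=\Psi_j(\tilde a)$ with $i>j$ and $a,\tilde a\in U$. Then
$$\tilde a=a+\delta Jg(a)+\xi,\qquad\delta=(i-j)\delta_0,\qquad\xi=j\delta_0J\big(g(a)-g(\tilde a)\big).$$
By Lemma 3, $\|\xi\|\le\frac{I\delta_0}{2\kappa}(\sqrt2\,\delta+\|\xi\|)$. Hence
$$\|\xi\|\le\sqrt2\,I\delta_0\delta/\kappa\le\omega\delta ,$$
and (3) applies. Since $\delta\le I\delta_0=\sqrt\kappa\,T^{-1/4}/2$,
$$2\delta^2\mathcal R_T(a)/\kappa+2T\|\xi\|^2\le c_2/2+1/4\le1 .$$
It follows that
$$\mathcal R_T(a)+\mathcal R_T(\tilde a)\ge T\omega^2\delta_0^2/(4e)>2c_2\sqrt T,$$
which contradicts $a,\tilde a\in U$.

Therefore $I\cdot\operatorname{area}(U)/4\le16$, and $\operatorname{area}(U)\le\kappa$. $\blacksquare$

### Proof of Lemma 5

For $v\in\mathcal E$, let $P_v$ be the set of parameters in the cube for which $v$ is optimal. These convex sets cover the cube and overlap in null sets. We ignore those with empty interior. By John's theorem, each remaining one satisfies
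$$o+E\subset P_v\subset o+NE$$
for a point $o$ and a centered ellipsoid $E$. There are two cases.

*Case 1: $E$ has at least $k=n+1$ semi-axes shorter than $\sigma$.* Let $H$ be the $k\times N$ matrix whose rows are the unit directions of $k$ such axes. Then $HP_v$ has volume at most $(2N\sigma)^k$. By the Cauchy–Binet formula, some $k\times k$ minor of $H$ has absolute value at least $N^{-k/2}$. Conditioning on the coordinates outside this minor shows that $H\theta$ has density at most $N^{k/2}$. So $P_v$ has probability at most $(2N^{3/2}\sigma)^k$. There are at most $K$ such sets.

*Case 2: $E$ has at most $n$ semi-axes shorter than $\sigma$.* Let $F$ be the span of the other axes. If $\theta\in\lambda o+(1-\lambda)P_v$, then $\theta+\lambda E\subset P_v$ by convexity. So $\theta$ is $(n,\lambda\sigma)$-robust. Such points fill a fraction $(1-\lambda)^N\ge1-N\lambda$ of $P_v$.

Summing over $v$ proves the lemma. $\blacksquare$

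### Proof of Lemma 6

**Part a:** The error $\tilde\theta_i-\theta_i$ is $B/(2m)$ times a signed sum of $2m$ noise terms. Hence
$$\mathbb P(|\tilde\theta_i-\theta_i|>u)\le2e^{-mu^2/B^2}.$$
Take $u=B\sqrt{\log(2NT)/m}$ and sum over $i$.

**Part b:** Write $k=k_\ell$ and $\epsilon=\epsilon_\ell$. We may assume that the phase is run to completion. Splitting each $x\in\mathcal A_\ell$ into its projection and a residual gives
$$(\theta-\tilde\theta)^\top x=\beta^\top f(x)+\xi(x),\qquad|\xi(x)|\le\frac{\epsilon}{32\sqrt{N+1}},$$
for some $\beta\in\mathbb R^k$.

Let $V=\sum_tf(x_t)f(x_t)^\top$, where the sum runs over the at most $2m_\ell$ rounds of the phase. The design ensures $f(x)^\top V^{-1}f(x)\le k/m_\ell$ on $\mathcal A_\ell$. We have
$$\hat r(x)-\theta^\top x=-\xi(x)+f(x)^\top V^{-1}\sum_tf(x_t)\xi(x_t)+f(x)^\top V^{-1}\sum_tf(x_t)\nu_t .$$

Note that $\sum_t(f(x)^\top V^{-1}f(x_t))^2=f(x)^\top V^{-1}f(x)$. By Cauchy–Schwarz, the first two terms together have absolute value at most
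$$(1+\sqrt{2k})\,\frac{\epsilon}{32\sqrt{N+1}}\le\Big(\frac1{\sqrt3}+\sqrt2\Big)\frac\epsilon{32}\le\frac\epsilon{16},$$
where we used $k\le N+1$ and $N\ge2$.

The last term has absolute value at most $\sqrt{k/m_\ell}\,\|X\|$, where $X=V^{-1/2}\sum_tf(x_t)\nu_t$. The arms of the phase are fixed at its start. So, conditionally on the past, $y^\top X$ is 1-sub-Gaussian for every unit vector $y$. A $1/2$-net of the unit sphere with at most $5^k$ points gives
$$\mathbb P(\|X\|>u)\le5^ke^{-u^2/8}.$$
For $u^2=16(k+\log_+(T\epsilon^2))$, this probability is at most $1/(T\epsilon^2)$. When $\|X\|\le u$, the choice of $m_\ell$ bounds the last term by $\epsilon/16$ for all $x\in\mathcal A_\ell$. $\blacksquare$
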